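# $\mathcal M$-decomposability and log-concave densities in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The pseudo-volume of a density is the square root of the determinant of its covariance matrix. We ask by what factor the pseudo-volume of a log-concave density on $\mathbb R^d$ can exceed the sum of the pseudo-volumes of $m$ mixture components. For all $m,d\ge2$, the logarithm of the largest factor equals, up to universal constants,
$$\min\{\log^2m,\ \log m\,\log(2+d/\log m),\ d\}.$$
For fixed $m$, the factor is therefore bounded independently of the dimension. The same expression gives the order of the largest gain in expected log-likelihood when a log-concave density is fitted by $m$ Gaussians instead of one. We deduce that, at the population level, the determinant criterion recovers log-concave clusters under an affine invariant separation condition that does not involve the dimension.

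**Keywords** $\mathcal M$-decomposability · Log-concave densities · Pseudo-volume · Gaussian mixtures · Non-parametric clustering

## 1 Introduction

A clustering criterion should gain little by splitting a single cluster. Chia and Nakano (2009) made this requirement precise through $\mathcal M$-decomposability. They proved that the standard deviation of a symmetric unimodal density on the line is at most the sum of the standard deviations of any two mixture components. A companion paper (Chia and Nakano 2008) extends the inequality to elliptical unimodal densities, with pseudo-volumes replacing standard deviations, and builds a clustering algorithm on it. The method presumes that the inequality remains approximately true when clusters are not exactly elliptical.

This presumption is most doubtful in high dimensions, since a determinant can turn a small effect in each direction into an exponentially large one. We examine it for log-concave densities, a standard non-parametric model of one cluster (Tibshirani et al. 2001) that requires no symmetry. The slicing theorem (Klartag and Lehec 2025a), in the entropic form of Bobkov and Madiman (2011), gives the inequality up to a factor $C^d$. Such a factor is as large as the effect produced by two clusters of quite different shapes. Boedihardjo and Xie (2026) study the related question of how far apart the means of two components of a log-concave density can be.

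We determine the order of the logarithm of the optimal factor for every $d\ge2$ and every number $m\ge2$ of components. The factor never exceeds $\exp(C\log^2m)$. The main step bounds the decrease of the log-determinant of the covariance by the information carried by the component label.

The proof uses the slicing theorem, the stochastic localization of Eldan (2013), and a variance bound for quadratic forms due to Letwin (2026), which extends work of Chen and Klartag (2026). A dimension-free Poincaré inequality, as conjectured by Kannan et al. (1995), would offer another route to the $\log^2m$ part of the bound. Nothing here depends on the status of that conjecture.

Section 2 gives definitions and examples. Section 3 represents a log-concave density as a mixture of strongly log-concave ones. The main result is proved in Sect. 4 and applied to clustering in Sect. 5. Section 6 concludes.

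## 2 $\mathcal M$-decomposability in $d$ dimensions

All densities have finite second moments. A density $f$ on $\mathbb R^d$ has mean $\mu_f$, covariance matrix $\Sigma_f$ and *pseudo-volume* $v_f=(\det\Sigma_f)^{1/2}$. It is *isotropic* if $\mu_f=0$ and $\Sigma_f=I$. Marginals of log-concave densities are log-concave. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm. The letters $c,C$ denote positive universal constants, whose values may change.

A *decomposition* of $f$ is an identity
$$f=\sum_{i=1}^m\alpha_i\,g_i,\tag{1}$$
where the $g_i$ are densities and the weights $\alpha_i$ are positive. Given $X\sim f$, its *label* $J$ takes the value $i$ with probability $w_i(X)$, where $w_i=\alpha_ig_i/f$. Following Chia and Nakano (2008), $f$ is *$\mathcal M$-undecomposable* if $v_f\le\sum_iv_{g_i}$ for every decomposition.

**Definition 1** (Decomposability factor) Let $K(m,d)$ be the supremum of $v_f/\sum_iv_{g_i}$ over all log-concave densities $f$ on $\mathbb R^d$ and all decompositions with at most $m$ components.

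The ratio is affine invariant. The factor is non-decreasing in $m$, and also in $d$, as one sees by appending an independent coordinate. Our first result shows that $K(2,2)>1$.

**Theorem 1** (Uniform densities) *The uniform density on a convex body is $\mathcal M$-undecomposable if and only if the body is an ellipsoid. For any other convex body, the inequality fails with two components.*

*Proof* Ellipsoids are covered by Chia and Nakano (2008, Theorem 2.1). Take any other body in isotropic position, with uniform density $f$ and radial function $r$. Polar coordinates give
$$d=E|X|^2=\frac d{d+2}\cdot\frac{\int r^{d+2}}{\int r^d}.$$
Since $r$ is not constant, some interior point $x$ has $|x|^2>d+2$.

Write $f=\varepsilon g+(1-\varepsilon)h$, where $g$ is uniform on a small ball about $x$ of $f$-probability $\varepsilon$. Balls minimize the ratio of pseudo-volume to volume (Chia and Nakano 2008, Lemma 2.1), so $v_g\le\varepsilon v_f=\varepsilon$. Also $\Sigma_h=I+\varepsilon(I-xx^T)+o(\varepsilon)$. Hence, for small $\varepsilon$,
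$$v_g+v_h\le1-\tfrac12\varepsilon(|x|^2-d-2)+o(\varepsilon)<1.\qquad\square$$

**Example 1** (Product of Laplace densities) Let $U_1,\dots,U_n,U_1',\dots,U_n'$ be independent standard exponential variables, with $n\ge3$, and put $X_j=(U_j-U_j')/\sqrt2$. The density $f$ of $X$ is symmetric, isotropic and log-concave. Let $g_i$ be the density of $X$ given that $U_i=\max_jU_j$.

Since $E\max_jU_j\ge\log n$, we have $|\mu_{g_i}|^2\ge(\log n-1)^2/2$. By symmetry, $\operatorname{tr}\Sigma_{g_i}+|\mu_{g_i}|^2=n$. Therefore
$$\log\det\Sigma_{g_i}\le\operatorname{tr}\Sigma_{g_i}-n\le-(\log n-1)^2/2.$$
It follows that $\sum_iv_{g_i}\le\exp(-\frac18\log^2n)$ for $n\ge n_0=\lceil e^{12}\rceil$. Taking $r$ independent copies, we obtain
$$\log K(n^r,nr)\ge\tfrac18\,r\log^2n\qquad(n\ge n_0).\tag{2}$$

The next example shows that symmetric unimodality in the sense of Anderson (1955) gives no dimension-free bound, even for two components.

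**Example 2** (Nested ellipsoids) Let $d=2n$. Let $u_1,u_2,u_3$ be uniform on the centred ellipsoids with covariance matrices $\frac12I$, $\operatorname{diag}(2I_n,\frac12I_n)$ and $2I$. Put $g=\frac23u_1+\frac13u_3$, $h=u_2$ and $f=(g+h)/2$. The ellipsoids are nested, so $f$ has symmetric convex level sets. Yet $v_g=v_h=1$, while $v_f=(9/8)^{d/4}$.

For upper bounds, we attach three quantities to the decomposition (1):
$$\Delta=\log\det\Sigma_f-\sum_i\alpha_i\log\det\Sigma_{g_i},\qquad \mathcal I=\sum_i\alpha_i\,KL(g_i\|f),\qquad H=-\sum_i\alpha_i\log\alpha_i.$$
Here $KL$ is the Kullback–Leibler divergence. Thus $\mathcal I$ is the mutual information of $X$ and $J$, and $\mathcal I\le H\le\log m$. Jensen's inequality gives
$$\log\frac{v_f}{\sum_iv_{g_i}}\le\frac\Delta2-H\le\frac\Delta2-\mathcal I.\tag{3}$$

Let $\tilde f$ be the Gaussian with the mean and covariance of $f$, and put $G(g,f)=2KL(\tilde g\|\tilde f)\ge0$. If $f$ is isotropic and $\Sigma_g$ has eigenvalues $s_j$, then
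$$G(g,f)=|\mu_g|^2+\sum_j(s_j-1-\log s_j).\tag{4}$$
By affine invariance and the law of total covariance,
$$\Delta=\sum_i\alpha_i\,G(g_i,f).\tag{5}$$

## 3 Representation of log-concave densities

We first record two known results.

**Lemma 1** (Variance of quadratic forms) *If $X$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}(X^TMX)\le8\|M\|^2$.*

This is due to Letwin (2026), and the case $M=I$ to Chen and Klartag (2026). These two preprints are cited from memory, so the Appendix reproduces the argument.

**Lemma 2** (Minimum pseudo-volume) *If $f$ is isotropic and log-concave on $\mathbb R^k$, then every density $g$ satisfies*
$$-\log\det\Sigma_g\le2KL(g\|f)+Ck.$$

*Proof* The slicing theorem (Klartag and Lehec 2025a), in its standard functional form, states that $\sup f\le C^k$. The entropy of $g$ is at most that of $\tilde g$. Hence $KL(g\|f)\ge-\frac12\log\det(2\pi e\Sigma_g)-k\log C$. $\square$

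We use stochastic localization in the version of Lee and Vempala (2017); see Klartag and Lehec (2025b) for an exposition. Let $X$ have a compactly supported log-concave density $f$. Put $Y_t=tX+\widetilde W_t$, where $\widetilde W$ is an independent Brownian motion, and let $(\mathcal F_t)$ be the filtration of $Y$. Given $\mathcal F_t$, the vector $X$ has density
$$f_t(x)\propto f(x)\exp(Y_t\cdot x-t|x|^2/2).$$
Thus $f=Ef_t$ is a mixture of strongly log-concave densities.

Let $a_t$ and $A_t$ be the mean and covariance of $f_t$. There is an $(\mathcal F_t)$-Brownian motion $W$ such that, for bounded measurable $\phi$,
$$\mathrm d\int\phi f_t=\Big(\int\phi(x)(x-a_t)f_t(x)\,\mathrm dx\Big)\cdot\mathrm dW_t.\tag{6}$$
In particular,
$$\mathrm da_t=A_t\,\mathrm dW_t,\qquad \mathrm dA_t=\xi_t(\mathrm dW_t)-A_t^2\,\mathrm dt,\tag{7}$$
where $\xi_t(u)=\int\{u\cdot(x-a_t)\}(x-a_t)(x-a_t)^Tf_t(x)\,\mathrm dx$ is the tensor of third central moments. Strong log-concavity gives
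$$\|A_t\|_{\rm op}\le1/t,\qquad \mathcal W_2^2(g,f_t)\le(2/t)\,KL(g\|f_t)\tag{8}$$
for every density $g$, where $\mathcal W_2$ is the quadratic Wasserstein distance (Brascamp and Lieb 1976; Cordero-Erausquin 2002).

Let $\lambda_i$ be the eigenvalues of $A_t$. In an eigenbasis, write the entries of $\xi_t$ as $\sqrt{\lambda_i\lambda_j\lambda_k}\,\kappa_{ijk}$. Then $\kappa$ is the third moment tensor of an isotropic log-concave vector $Z$. For $M=E[(u\cdot Z)ZZ^T]$, Lemma 1 gives $\|M\|^2=\operatorname{Cov}(u\cdot Z,Z^TMZ)\le\sqrt8\,|u|\,\|M\|$. That is,
$$\sum_{i,j}\Big(\sum_k\kappa_{ijk}u_k\Big)^2\le8|u|^2.\tag{9}$$
Taking coordinate vectors for $u$ and using the symmetry of $\kappa$, we get, for any function $\phi\ge0$,
$$\sum_{i,j,k}\kappa_{ijk}^2\,\phi(\max\{\lambda_i,\lambda_j,\lambda_k\})\le24\sum_i\phi(\lambda_i).\tag{10}$$

The next lemma controls the large eigenvalues of $A_t$. Estimates of this kind go back to Guan (2024). Inequality (10) allows a short proof with an explicit potential.

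**Lemma 3** (Covariances in the representation) *Let $q\ge2$ be real. Put $y_i=\lambda_i/(1+12qt\lambda_i)$ and $\Phi_q(t)=\sum_i\lambda_iy_i^{q-1}$. Then*
$$\Phi_q(t)+\int_0^t\sum_i\lambda_i^2y_i^{q-1}\,\mathrm ds\le\operatorname{tr}A_0^q+N_q(t),$$
*where $N_q$ is a continuous martingale starting at $0$. Moreover, $\mathrm d\langle N_2\rangle_t\le32\|A_t\|_{\rm op}\operatorname{tr}A_t^4\,\mathrm dt$.*

*Proof* Put $\rho=12qt$, $y=\lambda/(1+\rho\lambda)$ and $h(t,\lambda)=\lambda y^{q-1}$. With a prime denoting $\partial_\lambda$,
$$h'=qy^{q-1}-(q-1)\rho y^q,\qquad \partial_th=-12q(q-1)\lambda y^q.$$
Since $0\le\rho y<1$, we have $y^{q-1}\le h'\le qy^{q-1}$. The derivative of $h'$ with respect to $y$ is at most $q(q-1)y^{q-2}$.

The second-order term in Itô's formula for $\Phi_q=\operatorname{tr}h(t,A_t)$ is
$$\frac12\sum_{i,j,k}\kappa_{ijk}^2\,\lambda_i\lambda_j\lambda_k\,\frac{h'(\lambda_i)-h'(\lambda_j)}{\lambda_i-\lambda_j},$$
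where the quotient is read as a derivative at equal eigenvalues. We have $\lambda_i\lambda_j(y_i-y_j)=y_iy_j(\lambda_i-\lambda_j)$. So the coefficient of $\kappa_{ijk}^2$ inside the sum is at most $q(q-1)\lambda y^q$, evaluated at the largest of the three eigenvalues. By (10), the whole term is at most $12q(q-1)\sum_i\lambda_iy_i^q$, which the time derivative cancels.

The remaining drift is $-\sum_i\lambda_i^2h'(\lambda_i)\le-\sum_i\lambda_i^2y_i^{q-1}$. The martingale part has integrand with coordinates $\sqrt{\lambda_k}\sum_i\lambda_ih'(\lambda_i)\kappa_{iik}$, which is bounded because the support is compact. For $q=2$ we have $\lambda h'\le2\lambda^2$, and the adjoint form of (9) gives the last assertion. $\square$

## 4 Log-concave densities

Write
$$\Psi(m,d)=\min\{\log^2m,\ \log m\,\log(2+d/\log m),\ d\}.$$

**Theorem 2** (Inequality on log-concave densities) *For all $m,d\ge2$,*
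$$c\,\Psi(m,d)\le\log K(m,d)\le C\,\Psi(m,d).$$
*In particular, in every dimension, every decomposition of a log-concave density into $m\ge2$ components satisfies*
$$v_f\le e^{C\log^2m}\,(v_{g_1}+\dots+v_{g_m}).$$

No assumption is made on the components. The theorem rests on two inequalities, one for the whole decomposition and one for a single component.

**Theorem 3** (Determinants and information) *Every decomposition of a log-concave density on $\mathbb R^d$ satisfies*
$$\Delta\le C\,\mathcal I\log(2+d/\mathcal I),$$
*where the right side is $0$ if $\mathcal I=0$.*

*Proof* If $\mathcal I=0$, all components equal $f$, so assume $\mathcal I>0$. Restricting $f$ to a large ball, with the functions $w_i$ unchanged, approximates the weights, the moments and $\mathcal I=H+\int f\sum_iw_i\log w_i$. We may therefore assume that $f$ is compactly supported and, by affine invariance, isotropic.

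Run the localization, with $\widetilde W$ independent of $(X,J)$, up to the time $T\le1/96$ defined by
$$1/(48T)=2+\log_2(1+d/\mathcal I).$$
Put $\Theta=\mathcal I/T$. It suffices to prove $\Delta\le C\Theta$.

*Step 1: large eigenvalues are rare.* For $0<t\le T$, apply Lemma 3 with $q=1/(48t)$. At time $t$, $\lambda_i>4$ implies $y_i>2$. Hence $E\sum_{\lambda_i>4}\lambda_i\le2^{1-q}d$. Since $\lambda_i\le1/t$,
$$\mathcal E:=E\int_0^T\sum_{\lambda_i>4}\lambda_i^3\,\mathrm dt\le2d\int_0^Tt^{-2}\,2^{-1/(48t)}\,\mathrm dt\le Cd\,2^{-1/(48T)}\le C\mathcal I.\tag{11}$$

Let $\Pi_t$ be the spectral projection of $A_t$ for the eigenvalues not exceeding $4$. Put $b_t=\int_0^tA_s\Pi_s\,\mathrm dW_s$, so that $E|a_T-b_T|^2\le\mathcal E$. Split $\xi=\xi'+\xi''$, where $\xi'$ keeps the entries whose three eigenvalues are all at most $4$. By (9) and (10),
$$\|\xi_t'(u)\|\le C|u|,\qquad E\Big\|\int_0^T\xi_t''(\mathrm dW_t)\Big\|^2\le24\,\mathcal E.\tag{12}$$

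*Step 2: the information in the label.* Let $p_i(t)=P(J=i\mid\mathcal F_t)=\int w_if_t$, and put $g_{i,t}=w_if_t/p_i(t)$. By (6), $\mathrm dp_i=p_i\,u_i\cdot\mathrm dW$, where $u_i=\mu_{g_{i,t}}-a_t$. Write
$$\mathcal I=E\log\frac{p_J(T)}{\alpha_J}+E\log\frac{w_J(X)}{p_J(T)}.$$
Itô's formula for $\sum_ip_i\log p_i$ turns this into
$$\mathcal I=\frac12E\int_0^T|u_J|^2\,\mathrm dt+E\,KL(g_{J,T}\|f_T).\tag{13}$$
For square-integrable adapted vector processes $\beta_i$, the Itô isometry applied with $p_i$ gives
$$E\sum_i\mathbf 1_{\{J=i\}}\int_0^t\beta_i\cdot\mathrm dW=E\int_0^t\beta_J\cdot u_J\,\mathrm ds.\tag{14}$$

Given $(\mathcal F_T,J)$, couple $g_{J,T}$ and $f_T$ optimally. By (8) and (13), this produces a vector $X'$ with conditional density $f_T$ and $E|X-X'|^2\le2\Theta$. The vector $Z=X'-a_T+b_T$ then satisfies
$$E|X-Z|^2\le C\Theta,\qquad E[Z\mid\mathcal F_T,J]=b_T,\qquad E[ZZ^T\mid\mathcal F_T,J]=b_Tb_T^T+A_T.\tag{15}$$
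By (14), $E[b_T\mid J]=E[\int_0^TA\Pi u_J\,\mathrm dt\mid J]$. By (13), its mean square is at most $32T\mathcal I$. Consequently
$$E|\mu_{g_J}|^2\le C\Theta.\tag{16}$$

*Step 3: the component covariances.* Let $M_1,\dots,M_m$ be symmetric matrices with $\|M_i\|_{\rm op}\le1$, and put $S=E\|M_J\|^2$. Let $\beta^*=\sup_{t\le T}E|M_Jb_t|^2$, which is finite. Itô's formula for $|M_ib_t|^2$, with (13) and (14), gives
$$\beta^*\le8\sqrt{2T\mathcal I\beta^*}+16TS.$$
Hence $\beta^*\le C(S+\Theta)$.

Next, (7), (14) and (15) give
$$\begin{aligned}E[Z^TM_JZ-\operatorname{tr}M_J]={}&2E\int_0^T(M_Jb)\cdot(A\Pi u_J)\,\mathrm dt+E\int_0^T\operatorname{tr}\{M_J\xi'(u_J)\}\,\mathrm dt\\&+E\operatorname{tr}\Big\{M_J\int_0^T\xi''(\mathrm dW)\Big\}-E\int_0^T\operatorname{tr}\{M_JA^2(I-\Pi)\}\,\mathrm dt.\end{aligned}$$
By (11)–(13) and the Cauchy–Schwarz inequality, the four terms are at most $C\sqrt{\beta^*\mathcal I}$, $C\sqrt{S\mathcal I}$, $C\sqrt{S\mathcal E}$ and $\mathcal E$. Their sum is at most $C(\sqrt{S\Theta}+\Theta)$.

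Applying this bound to the matrices $M_i^2$ shows that $E|M_JZ|^2\le C(S+\Theta)$. Now use the identity
$$X^TMX=Z^TMZ+2(X-Z)\cdot MZ+(X-Z)^TM(X-Z),$$
together with (15) and (16). We obtain
$$E\operatorname{tr}\{M_J(\Sigma_{g_J}-I)\}\le C(\sqrt{S\Theta}+\Theta).\tag{17}$$

Let $s_{ij}$ be the eigenvalues of $\Sigma_{g_i}$. Choose $M_i$ to be $\Sigma_{g_i}-I$ with its eigenvalues truncated to $[-1,1]$. The left side of (17) becomes
$$Q=\sum_i\alpha_i\sum_j\min\{(s_{ij}-1)^2,|s_{ij}-1|\}.$$
Since $S\le Q$, inequality (17) yields $Q\le C\Theta$.

*Step 4: small eigenvalues.* For $s\ge1/2$, we have $s-1-\log s\le\min\{(s-1)^2,|s-1|\}$. Let $k_i$ be the number of eigenvalues $s_{ij}<1/2$, so that $\sum_i\alpha_ik_i\le4Q$. Apply Lemma 2 to the marginals of $f$ and $g_i$ on the span of the corresponding eigenvectors. Passing to marginals does not increase divergence, so
$$\sum_{j:\,s_{ij}<1/2}(s_{ij}-1-\log s_{ij})\le2KL(g_i\|f)+Ck_i.$$
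By (4), (5) and (16), $\Delta\le C\Theta+CQ+2\mathcal I\le C\Theta$. $\square$

**Theorem 4** (A single component) *If $f$ is log-concave and $g$ is a density with $\alpha g\le f$, where $0<\alpha\le1$, then*
$$G(g,f)\le C\log^2(e/\alpha).$$

Theorem 3 will handle any $\alpha^{-C}$ directions. For the other directions we need a tail bound for quadratic forms whose eigenvalues are all small.

**Lemma 4** *Let $Z$ be centred, log-concave and compactly supported. Suppose that its covariance $B$ satisfies $\|B\|\le1$ and $\|B\|_{\rm op}\le\varepsilon\le1$. Then, for integers $j\ge0$,*
$$P\big(\big||Z|^2-\operatorname{tr}B\big|>140j\big)\le4^{-j}+C\sqrt\varepsilon.$$

*Proof* Localize $Z$ in the range of $B$. Lemma 3 with $q=3$, together with $t\lambda_i\le1$, gives
$$E\int_0^\infty\operatorname{tr}A_t^4\,\mathrm dt\le37^2\operatorname{tr}B^3\le C\varepsilon.\tag{18}$$
Put $R_t=|a_t|^2/(1+t)$. Let $\tau$ be the first time that $\Phi_2=2$ or $R=52$. Up to time $\tau$, we have $\operatorname{tr}A_t^2\le25\Phi_2\le50$ and $(1+t)\|A_t\|_{\rm op}\le9$. By Lemma 1, for these times,
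$$\operatorname{Var}(|Z|^2\mid\mathcal F_t)\le16\operatorname{tr}A_t^2+8a_t^TA_ta_t\le70^2.\tag{19}$$

We first bound $P(\tau<\infty)$. If $\Phi_2(\tau)=2$, then $N_2(\tau)\ge1$. Lemma 3 and (18) give $E\langle N_2\rangle_\tau\le C\varepsilon$. For the process $R$, we have
$$\mathrm dR_t=\frac{\operatorname{tr}A_t^2-R_t}{1+t}\,\mathrm dt+\mathrm dN_t',\qquad \mathrm dN_t'=\frac{2A_ta_t\cdot\mathrm dW_t}{1+t}.$$
Before $\tau$, the drift is non-positive whenever $R_t\ge50$. Thus $R_\tau=52$ forces $\sup_{t\le\tau}|N_t'|\ge1$. By (18) and the Cauchy–Schwarz inequality,
$$E\langle N'\rangle_\tau\le208\,E\int_0^\infty\frac{\|A_t\|_{\rm op}^2}{1+t}\,\mathrm dt\le C\sqrt\varepsilon.$$
Doob's inequality now gives $P(\tau<\infty)\le C\sqrt\varepsilon$.

We finish with the John–Nirenberg argument. The continuous martingale $E[|Z|^2\mid\mathcal F_t]$ starts at $\operatorname{tr}B$ and converges to $|Z|^2$. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which it differs by $140$ from its value at $\tau_j$. On $\{\tau_j<\tau\}$, inequality (19) gives $P(\tau_{j+1}<\infty\mid\mathcal F_{\tau_j})\le1/4$. Hence $P(\tau_j<\tau)\le4^{-j}$. The event in the lemma implies that $\tau<\infty$ or $\tau_j<\tau$. $\square$

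*Proof of Theorem 4* We may assume that $\alpha<1$ and, as before, that $f$ is compactly supported and isotropic. Put $p=\log(e/\alpha)$ and $k=\lceil\alpha^{-8}\rceil$.

Let $B$ be positive semidefinite with $\|B\|\le1$ and $\|B\|_{\rm op}\le k^{-1/2}$. Put $F(x)=x^TBx-\operatorname{tr}B$. Lemma 4, applied to $B^{1/2}X$, gives $P(|F(X)|>Cp)\le C\alpha^2$. Lemma 1 gives $EF(X)^2\le8$. Since $g\le f/\alpha$,
$$\int|F|\,g\le Cp+\alpha^{-1}(8C\alpha^2)^{1/2}\le Cp.$$
Moreover $|\mu_g|^2\le1/\alpha$, so $\mu_g^TB\mu_g\le1$. Therefore
$$|\operatorname{tr}B(\Sigma_g-I)|\le Cp.\tag{20}$$

Let $\delta_1\ge\delta_2\ge\cdots$ be the positive eigenvalues of $\Sigma_g-I$. If there are more than $k$ of them, put $\sigma^2=\sum_j\min\{\delta_j,\delta_k\}^2\ge k\delta_k^2$. Take $B$ with eigenvalues $\min\{\delta_j,\delta_k\}/\sigma$ on the corresponding eigenvectors, and $0$ on the others. Then (20) gives $\sigma\le Cp$, so $\sum_{j>k}\delta_j^2\le Cp^2$. The negative eigenvalues are treated in the same way.

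Thus, apart from at most $2k$ exceptions, the eigenvalues $s_j$ of $\Sigma_g$ satisfy $\sum(s_j-1)^2\le Cp^2$. At most $Cp^2$ of these are below $1/2$, and we count those as exceptional too. The remaining eigenvalues contribute at most $Cp^2$ to (4).

For a subspace $U$, denote marginals on $U$ by $g^U$ and $f^U$. Then $g^U$ is a component of weight $\alpha$ in a two-component decomposition of $f^U$, for which $\mathcal I\le H\le\alpha p$. The function $x\log(2+d/x)$ increases in $x$. Hence (5) and Theorem 3 give
$$G(g^U,f^U)\le Cp\log(2+\alpha^{-1}\dim U).$$
Apply this first to the span of the exceptional eigenvectors, whose dimension is at most $e^{Cp}$, and then to a line containing $\mu_g$. Both the exceptional eigenvalues and $|\mu_g|^2$ contribute at most $Cp^2$ to (4). $\square$

*Proof of Theorem 2* The function $\log^2(ex)$ is concave for $x\ge1$. So (5), Theorem 4 and Jensen's inequality give
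$$\Delta\le C\sum_i\alpha_i\log^2(e/\alpha_i)\le C\log^2(em)\le C\log^2m.\tag{21}$$
Theorem 3 and $\mathcal I\le\log m$ give $\Delta\le C\log m\,\log(2+d/\log m)$. Lemma 2 gives $\Delta\le2\mathcal I+Cd$. Together, these show that
$$\Delta/2-\mathcal I\le C\,\Psi(m,d),\tag{22}$$
and the upper bound follows from (3).

For the lower bound, suppose first that $\min\{m,d\}\le n_0^2$. Then $\Psi(m,d)\le C$, and $K(m,d)\ge K(2,2)>1$ by Theorem 1. Otherwise put $\ell=\log m$ and use (2) with the following choices.

- If $m\le d$, take $n=m$ and $r=1$. This gives $\log K\ge\ell^2/8$.
- If $m>d$ and $\ell\le d/n_0$, take $n=\lfloor d/\ell\rfloor$ and $r=\lfloor\ell/\log n\rfloor$. This gives $\log K\ge c\,\ell\log(2+d/\ell)$.
- If $\ell>d/n_0$, take $n=n_0$ and $r=\lfloor d/n_0^2\rfloor$. This gives $\log K\ge cd$.

In each case $n\ge n_0$, $r\ge1$, $n^r\le m$ and $nr\le d$. $\square$

The dimension-free bound also allows heavy tails.

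**Corollary 1** (Scale mixtures) *Let $f$ be the density of $\mu+RY$, where $Y$ is centred and log-concave, and $R>0$ is independent of $Y$ with $ER^2<\infty$. Every decomposition of $f$ into $m\ge2$ components satisfies $v_f\le e^{C\log^2m}\max_iv_{g_i}$.*

*Proof* Normalize so that $Y$ is isotropic and $ER^2=1$. Given $R$, the label decomposes the density of $Y$ with weights $\alpha_i(R)$ and covariances $\Sigma_i(R)$. By the law of total covariance, $\alpha_i\Sigma_{g_i}\succeq E[R^2\alpha_i(R)\Sigma_i(R)]$. The function $\det^{1/d}$ is monotone, concave and homogeneous on positive semidefinite matrices. With the arithmetic–geometric mean inequality and (21), this gives
$$\sum_i\alpha_i(\det\Sigma_{g_i})^{1/d}\ge E\Big[R^2\sum_i\alpha_i(R)\{\det\Sigma_i(R)\}^{1/d}\Big]\ge e^{-C(\log^2m)/d}.$$
Hence some component has $\det\Sigma_{g_i}\ge e^{-C\log^2m}$. $\square$

Slicing along level sets shows that Corollary 1 covers every density with finite second moments that is a non-increasing function of a norm of $x-\mu$. Euclidean norms give the elliptical unimodal densities.

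**Corollary 2** (Gaussian mixture fits) *For $m,d\ge2$, the supremum of $\int f\log(q/\tilde f)$, over log-concave densities $f$ on $\mathbb R^d$ and mixtures $q$ of at most $m$ Gaussian densities, lies between $c\,\Psi(m,d)$ and $C\,\Psi(m,d)$.*

*Proof* Given a Gaussian mixture $q=\sum_i\pi_i\phi_i$, decompose $f$ by $\alpha_ig_i=f\pi_i\phi_i/q$. Then
$$\int f\log q=\sum_i\alpha_i\Big\{\log\frac{\pi_i}{\alpha_i}+\int g_i\log\phi_i-KL(g_i\|f)\Big\}.$$
Here $\sum_i\alpha_i\log(\pi_i/\alpha_i)\le0$ and $\int g_i\log\phi_i\le\int g_i\log\tilde g_i$. So $\int f\log(q/\tilde f)\le\Delta/2-\mathcal I$, and (22) applies.

Conversely, given a decomposition, take $q=\sum_i\alpha_i\tilde g_i$, as in Chia and Nakano (2008, Theorem 2.4). Since $q\ge\alpha_i\tilde g_i$ for each $i$, we get $\int f\log(q/\tilde f)\ge\Delta/2-H$. By (3), the supremum is at least $\log K(m,d)$. $\square$

## 5 Clustering mixtures of log-concave densities

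For a decomposition with label $J$, put
$$V(J)=\sum_i\alpha_i\log\det\Sigma_{g_i}.$$
This is the population form of the determinant criterion of Scott and Symons (1971). Minimizing it amounts to minimizing the weighted geometric mean of the pseudo-volumes. We measure the separation of two densities by
$$\delta(g,h)=\log\frac{v_{(g+h)/2}^2}{v_g\,v_h}.$$
This quantity is affine invariant, and it is large whenever the pseudo-volume of $(g+h)/2$ greatly exceeds $v_g+v_h$.

Write $\hat x=(1,x^T)^T$ and $\hat\Sigma_g=\int\hat x\hat x^Tg$. Then $\det\hat\Sigma_g=\det\Sigma_g$, and
$$G(r,g)=\operatorname{tr}(\hat\Sigma_g^{-1}\hat\Sigma_r)-(d+1)-\log\det(\hat\Sigma_g^{-1}\hat\Sigma_r).\tag{23}$$
Sra (2016) proved that $\{\log\det\frac{A+B}2-\frac12\log\det(AB)\}^{1/2}$ is a metric on positive definite matrices. Taking $A=\hat\Sigma_g$ and $B=\hat\Sigma_h$ shows that $\delta\ge0$ and that $\sqrt\delta$ satisfies the triangle inequality.

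**Theorem 5** (Recovery of clusters) *Let $f=\sum_{l=1}^k\pi_lf_l$, where each $f_l$ is log-concave, and let $L$ be the corresponding label. Let $J$ be the label of any decomposition (1) of $f$ with at most $m$ components, where $m\ge2$. Then*
$$E\,\delta(g_J,f_L)\le\tfrac12\{V(J)-V(L)\}+C\log^2m.\tag{24}$$
*Suppose also that $V(J)\le V(L)$, and that $\delta(f_l,f_{l'})\ge s>0$ for all $l\ne l'$. Then some map $\omega$ from fitted labels to true labels satisfies*
$$P\{\omega(J)\ne L\}\le\frac{C\log^2m}s.$$

When $m\ge k$, the condition $V(J)\le V(L)$ holds for any minimizer of the criterion.

*Proof* Let $r,g,h$ be densities, and put $D=(\hat\Sigma_g^{-1}+\hat\Sigma_h^{-1})/2$. We have $\operatorname{tr}(D\hat\Sigma_r)-(d+1)\ge\log\det(D\hat\Sigma_r)$. So (23) gives
$$\tfrac12\{G(r,g)+G(r,h)\}\ge\log\det D+\tfrac12\log\det(\hat\Sigma_g\hat\Sigma_h)=\delta(g,h).$$

Let $r_{il}$ be the density of $X$ given $J=i$ and $L=l$, and let $V(J,L)$ be the criterion for this joint label. By (5),
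$$E\,G(r_{JL},g_J)=V(J)-V(J,L),\qquad E\,G(r_{JL},f_L)=V(L)-V(J,L).$$
Inequality (21), applied to each $f_l$, gives $V(L)-V(J,L)\le C\log^2m$. Combining these relations proves (24).

Let $\omega(i)$ minimize $\delta(g_i,f_l)$ over $l$. If $\omega(J)\ne L$, the triangle inequality gives $\delta(g_J,f_L)\ge s/4$. Markov's inequality completes the proof. $\square$

Inequality (24) requires no separation. Let $V_m$ be the infimum of $V$ over decompositions with at most $m$ components. If $f$ is a mixture of $k$ log-concave densities, then $V_k-V_m\le C\log^2m$ for all $m>k$. A larger drop certifies, in any dimension, that more than $k$ log-concave clusters are needed.

**Example 3** (Clusters with a common centre) Take two log-concave clusters with the same mean and covariance matrices $\Sigma$ and $(1+\eta)\Sigma$, where $0<\eta\le1$. Their separation is $\frac d2\log\{1+\eta^2/(4+4\eta)\}\ge cd\eta^2$. By Theorem 5, any two-component minimizer of $V$ misclassifies at most a fraction $C/(d\eta^2)$ of the population.

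The protection against splitting a single cluster also holds for samples, uniformly over partitions.

**Theorem 6** (Finite samples) *Take $n$ independent observations from a log-concave density on $\mathbb R^d$, and let $0<\gamma\le1/2$. With probability at least $1-Cd\gamma^{-5}n^{-1/2}$, every partition into $m\ge2$ groups with proportions $\alpha_i\ge\gamma$ satisfies*
$$\log\det S-\sum_i\alpha_i\log\det S_i\le C\log^2m.$$
*Here $S$ and $S_i$ are the covariance matrices of the empirical distributions of the sample and of the groups.*

*Proof* Take $f$ isotropic, and put $\psi(x)=(1,\hat x\hat x^T-I)$. Lemma 1 gives $E|\psi(X)|^2\le Cd^2$. The compact convex set $\mathcal Z=\{\int w\psi f:0\le w\le1\}$ has support function $\theta\mapsto E(\theta\cdot\psi(X))_+$. Hence, for every group $A$, the point $n^{-1}\sum_{l\in A}\psi(X_l)$ lies within distance $\rho$ of $\mathcal Z$, where
$$\rho=\sup_{|\theta|\le1}\Big\{\frac1n\sum_{l=1}^n(\theta\cdot\psi(X_l))_+-E(\theta\cdot\psi(X))_+\Big\}.$$
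Symmetrization and the contraction principle give $E\rho\le Cd/\sqrt n$. With the stated probability, therefore, $\rho\le c\gamma^5$ for a sufficiently small $c$.

On this event, consider a group with proportion $\alpha\ge\gamma$, and let $\hat S$ be its average of $\hat x\hat x^T$. There are a weight $\beta$ and a density $g$ such that
$$\beta g\le f,\qquad|\alpha-\beta|\le\rho,\qquad\|\alpha(\hat S-I)-\beta(\hat\Sigma_g-I)\|\le\rho.$$
In particular, $\beta\ge\alpha/2$. Lemma 1 and the Cauchy–Schwarz inequality give $\|\hat\Sigma_g-I\|\le C\gamma^{-1/2}$. It follows that $\|\hat S-\hat\Sigma_g\|\le C\rho\gamma^{-3/2}$.

One-dimensional marginals of $g$ are bounded by $C/\beta$. So $\Sigma_g\succeq c\beta^2I$, by Lemma 1 of Chia and Nakano (2009). Together with $|\mu_g|^2\le1/\beta$, this gives $\|\hat\Sigma_g^{-1}\|_{\rm op}\le C\gamma^{-3}$. Since $\rho$ is small, the same bound holds for $\hat S^{-1}$.

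The function $\Gamma(M)=\operatorname{tr}M-(d+1)-\log\det M$ is convex and non-negative, with gradient $M^{-1}(M-I)$. By (23) and Theorem 4,
$$\Gamma(\hat S)\le\Gamma(\hat\Sigma_g)+\|\hat S^{-1}\|_{\rm op}\,\|\hat S-I\|\,\|\hat S-\hat\Sigma_g\|\le C\log^2(e/\alpha)+C\rho\gamma^{-5}.$$
The left side of the asserted inequality equals $\sum_i\alpha_i\Gamma(\hat S_i)-\Gamma(\sum_i\alpha_i\hat S_i)$. We conclude as in (21). $\square$

## 6 Concluding remarks

Exact $\mathcal M$-undecomposability is fragile in dimensions two and higher: among uniform densities on convex bodies, it singles out the ellipsoids. Approximate undecomposability holds for every log-concave density, with a factor depending only on the number of components. In particular, a split into two components can be judged against one threshold in all dimensions.

We have not sought numerically useful constants, and the value of $\sup_dK(2,d)$ remains open. Theorem 5 is a population result for the weighted geometric mean of the pseudo-volumes, and we do not claim the same recovery property for their plain sum. Efficient minimization of either criterion is a separate problem.

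## Appendix: proof of Lemma 1

The argument is that of Chen and Klartag (2026) and Letwin (2026). By Gaussian smoothing, truncation and affine normalization, we may assume that $X$ has density $e^{-V}$ on a bounded open convex set. Here $V$ is smooth and convex, with bounded derivatives of all orders. We use two published facts.

(a) There is a smooth convex function $\varphi$ on $\mathbb R^d$ such that $\nabla\varphi$ maps the probability density $e^{-\varphi}$ to $e^{-V}$. Its Hessian $P=\nabla^2\varphi$ is positive definite and bounded (Klartag 2014).

(b) If $Z$ is log-concave and $F$ is a polynomial with $E\nabla F(Z)=0$, then $\operatorname{Var}F(Z)\le\sum_i\|\partial_iF\|_{-1}^2$ (Barthe and Klartag 2020). Here $\|h\|_{-1}=\sup\{E[h(Z)u(Z)]:E|\nabla u(Z)|^2\le1\}$.

Take expectations under $e^{-\varphi}$, and realize $X$ as $\nabla\varphi$. Integration by parts gives $EP=I$. Put $[u,v]=\nabla u^TP^{-1}\nabla v$. The change of variables formula $\log\det P=V(\nabla\varphi)-\varphi$ shows that
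$$\mathcal Lu:=e^\varphi\operatorname{div}(e^{-\varphi}P^{-1}\nabla u)=\operatorname{tr}(P^{-1}\nabla^2u)-\nabla V(\nabla\varphi)\cdot\nabla u.$$
Differentiating the same formula twice gives
$$\mathcal LP=Q-P+P\,\nabla^2V(\nabla\varphi)\,P,\qquad Q_{ij}=\operatorname{tr}(P^{-1}\partial_iP\,P^{-1}\partial_jP).$$

For positive definite $B$, put $\tau=B^{1/2}PB^{1/2}$, $w=\|\tau\|^2$ and $D=\sum_{i,j}[\tau_{ij},\tau_{ij}]$. At a given point, choose a basis with $P^{-1}=\sum_ie_ie_i^T$ and $B=\sum_ib_ie_ie_i^T$. Writing $t_{ijk}=\nabla^3\varphi(e_i,e_j,e_k)$, we have
$$\operatorname{tr}(BPBQ)=\sum b_i^2t_{ijk}^2\ge\sum b_ib_jt_{ijk}^2=D.$$
Since $V$ is convex, $\frac12\mathcal Lw=\operatorname{tr}(BPB\,\mathcal LP)+D\ge2D-w$.

To integrate this inequality, let $\chi_n=\eta(\varphi/n)$, where $\eta$ is smooth and non-increasing, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The function $\mathcal L\varphi$ is bounded, so
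$$E[\chi_n,\chi_n]\le-\frac Cn\,E[\chi_n,\varphi]=\frac Cn\,E(\chi_n\mathcal L\varphi)\longrightarrow0.$$
Also $[w,w]\le4wD$, and $w$ is bounded. Multiplying the inequality by $\chi_n^2$ and integrating by parts gives
$$2E(\chi_n^2D)\le Ew+o(1)\{E(\chi_n^2D)\}^{1/2}.$$
Hence $2ED\le Ew$. The Brascamp–Lieb inequality $\operatorname{Var}u\le E[u,u]$, applied to the entries of $\tau$, gives $Ew-\|B\|^2\le ED$. Therefore $Ew\le2\|B\|^2$.

By rotation and continuity, we may take $M$ diagonal and invertible. Put $B=(M^2)^{1/2}$ and $Z=B^{1/2}X$, so that $X^TMX=\sum_i\pm Z_i^2$. Integration by parts gives $E\{Z_iu(Z)\}=E\sum_j\tau_{ij}\partial_ju(Z)$, as in Fathi (2019). Thus $\sum_i\|z_i\|_{-1}^2\le Ew$. By (b), $\operatorname{Var}(X^TMX)\le4Ew\le8\|M\|^2$. $\square$
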